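# Ninth-order optimality and not beyond: what gradients and Hessians attain on high-dimensional Gaussian random forms

Claude

*Autonomous unpublished manuscript*

## Abstract

The order of approximate criticality attainable with low-order derivatives is studied for a standard class of random nonconvex problems. The objective is a rotation-invariant Gaussian polynomial of fixed degree $p\ge3$, with independent homogeneous parts and no constant or linear term. It is minimized over the unit ball of $\mathbb R^n$. Criticality is that of Cartis, Gould and Toint, with accuracy and radius kept fixed as $n$ grows. For every $q\le9$, a gradient method is shown to find an $\epsilon$-approximate $q$-th order critical point in $O(\epsilon^{-(q+1)})$ evaluations, with probability exponentially close to one and without solving any subproblem. For homogeneous polynomials, order nine is best possible. When $\epsilon$ is small, every randomized method needs $\Omega(n)$ evaluations of the function, gradient and Hessian to find a tenth-order point (of norm at least $1/2$ if $p>10$). The main tool is a bound of order $\Delta^{10}$ on the improvement available within distance $\Delta$ of the best points that such methods reach in $o(n)$ evaluations.

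## 1 Introduction

Evaluation complexity bounds are now available for approximate critical points of every order. Cartis, Gould and Toint [5] measure $q$-th order criticality by the decrease of the Taylor models on a feasible ball of radius $\Delta$. Their trust-region method reaches accuracy $\epsilon$ in $O(\epsilon^{-(q+1)})$ evaluations of $q$ derivatives, with $\Delta$ at least a multiple of $\epsilon$. Neither bound involves the dimension. Refinements using models of higher degree appear in [6, 7].

These methods require the global minimization of polynomials. In the worst case a difficulty of this kind is unavoidable: Anandkumar and Ge [1] compute approximate third-order points in polynomial time, but prove that finding a fourth-order minimizer is NP-hard. The discussion in [5] raises the hope that small radii and particular problem classes, notably those of machine learning, may be more favourable. This leaves open which orders an implementable method attains on a typical large problem.

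We consider this question for Gaussian random polynomials on the ball. Also known as spherical spin glasses, they are a standard model of a highly nonconvex landscape [3] and have been proposed as a model for neural networks [10]. Much is known about the objective *values* that can be reached. The algorithms of Subag [20] and of El Alaoui, Montanari and Sellke [11] attain an explicit threshold, and Huang and Sellke [13] prove that algorithms with Lipschitz dependence on the data cannot pass it.

Less is known about the *local optimality* of the points found. Langevin dynamics does not find strongly stable minimizers in dimension-free time [15]. Non-rigorous replica calculations describe the stationary points surrounding a typical threshold minimizer [8, 16]. We know of no earlier result identifying the attainable order of criticality.

This paper shows that, for random forms, this order is nine. In all three results below, the accuracy and a lower bound on the radius are fixed while $n$ grows, and the conclusions hold with probability exponentially close to one.

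1. Every order $q\le9$ is attained in $O(\epsilon^{-(q+1)})$ *gradient* evaluations, for every polynomial in our class (Theorem 4.2). This is the bound of [5], without high derivatives or global optimization.
2. For homogeneous polynomials and small $\epsilon$, no method using $o(n)$ gradients and Hessians attains order ten (Theorem 5.4). If the degree exceeds ten, the origin is trivially tenth-order critical, and the statement concerns points of norm at least $1/2$.
3. For homogeneous polynomials, every sufficiently accurate second-order point of norm at least $1/2$ found by such a method is already an approximate ninth-order point (Theorem 5.5).

Section 2 describes the problem and some probabilistic tools. Section 3 bounds the decrease available near computed points, and Section 4 applies this bound to a gradient algorithm. Sharpness is proved in Section 5, and Section 6 contains a discussion.

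## 2 Preliminaries

### 2.1 Basic notations

Norms are Euclidean or induced by the Euclidean norm, and $\mathcal F=\{x\in\mathbb R^n:\|x\|\le1\}$. We write $T_{f,j}(x,d)$ for the Taylor polynomial of degree $j$ of $f$ at $x$. The measure of [5] and the true local decrease are

$$
\phi_{f,j}^\Delta(x)=f(x)-\min_{x+d\in\mathcal F,\ \|d\|\le\Delta}T_{f,j}(x,d),
\qquad
\psi^\Delta(x)=f(x)-\min_{x+d\in\mathcal F,\ \|d\|\le\Delta}f(x+d).
$$

Both are nondecreasing in $\Delta$. Following [5, (3.33)], we call $x\in\mathcal F$ *$(\epsilon,\Delta)$-critical of order $q$* if

$$
\phi_{f,j}^\Delta(x)\le\epsilon\Delta^j\qquad(j=1,\dots,q).
$$

A *method with $k$ evaluations* is any measurable, possibly randomized, rule that selects $k$ points of $\mathbb R^n$ in turn, knowing $f$, $\nabla f$ and $\nabla^2f$ at the earlier ones. Its output counts as one of these points, and its internal computations are unrestricted. We denote by $\mathcal V$ the linear span of the $k$ points.

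### 2.2 The random problem

We minimize $f$ over $\mathcal F$ under the first of the following assumptions. The second is used only in Section 5.

**AS.1** $f(x)=n^{-1/2}\sum_{j=2}^p\gamma_jG_j[x]^j$, where the tensors $G_j$ of order $j$ have independent standard normal entries. The degree $p\ge3$ and the weights $\gamma_j$ do not depend on $n$, and $\gamma_p\ne0$.

**AS.2** AS.1 holds and $f$ is the form $n^{-1/2}G_p[x]^p$.

It is convenient to work with $H=-f$. Define

$$
\xi(t)=\sum_{j=2}^p\gamma_j^2t^j,\qquad \sigma(t)=\sqrt{\xi''(t)},\qquad A(t)=\int_0^t\sigma(s)\,ds .
$$

Then $\mathbb E[H(x)H(y)]=\xi(x^Ty)/n$, and $-A(1)$ is the threshold value of [11, 13, 20]. Under AS.2, $A(t)=A(1)t^{p/2}$ with $A(1)=2\sqrt{(p-1)/p}$.

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for $n\ge n_0$. Here $c>0$ and $n_0$ may depend on $\xi$ and on the tolerances in the statement, but not on the method. Constants denoted by $\kappa$ or $L$ depend on $\xi$ only.

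There is an $L\ge1$ such that, w.o.p.,

$$
\|\nabla^jf(x)\|\le L\qquad\text{for all }x\in\mathcal F\text{ and }j\ge0 \tag{2.1}
$$

(see [14, Proposition 2.12]). Taylor's theorem then gives

$$
|\phi_{f,j}^\Delta(x)-\psi^\Delta(x)|\le L\Delta^{j+1}. \tag{2.2}
$$

We use Gaussian concentration and the inequalities of Slepian and Lévy in their standard forms [17].

### 2.3 What evaluations leave unknown

The following conditioning argument is of a familiar type [4].

**Lemma 2.1** Suppose that AS.1 holds and let $r\in\{1,2\}$. Let $e_1,\dots,e_k$ be random orthonormal vectors and $\mathcal V_i=\mathrm{span}\{e_1,\dots,e_i\}$, with $\mathcal V_0=\{0\}$. Let $\mathcal G_i$ be the $\sigma$-algebra generated by $e_1,\dots,e_i$ and by the derivatives of $H$ of orders $0,\dots,r$ at all points of $\mathcal V_i$. Suppose that each $e_{i+1}$ is $\mathcal G_i$-measurable.

If $v\in\mathcal V_i$ is $\mathcal G_i$-measurable and $\|v\|^2=t$, then, given $\mathcal G_i$, the remainder

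$$
Y(z)=H(v+z)-T_{H,r}(v,z)\qquad(z\in\mathcal V_i^\perp)
$$

is a centred Gaussian process with covariance $\frac1n\sum_{l>r}\xi^{(l)}(t)(z^Tz')^l/l!$.

**Proof.** The polynomial $H$ is a standard Gaussian element of a Euclidean space of polynomials. By rotation invariance, the monomials in any orthonormal coordinates are orthogonal in this space.

Let $\mathcal P_i$ be the subspace of polynomials whose derivatives of orders $0,\dots,r$ vanish on $\mathcal V_i$. It is spanned by the monomials of degree larger than $r$ in the coordinates of $\mathcal V_i^\perp$. Knowing the derivatives that generate $\mathcal G_i$ is equivalent to knowing the projection of $H$ on $\mathcal P_i^\perp$.

The subspace $\mathcal P_{i+1}\subseteq\mathcal P_i$ is $\mathcal G_i$-measurable. By induction, given $\mathcal G_i$, the projection of $H$ on $\mathcal P_i$ is therefore standard Gaussian in $\mathcal P_i$. Its value at $v+z$ is $Y(z)$, and its covariance is the part of $\xi(t+z^Tz')/n$ of degree larger than $r$ in $z$. □

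A symmetric matrix on a subspace of $\mathbb R^n$ has law $\mathrm{GOE}(s)$ if its upper-triangular entries are independent centred normal variables, of variance $s/n$ off the diagonal and $2s/n$ on it. If a centred Gaussian polynomial has covariance $\nu(z^Tz')/n$, then its value, gradient and Hessian at the origin are independent, with laws

$$
N(0,\nu(0)/n),\qquad N(0,\nu'(0)I/n),\qquad \mathrm{GOE}(\nu''(0)). \tag{2.3}
$$

### 2.4 Resolvents of random matrices

Let

$$
S_t(u)=\frac{2}{2\sigma(t)+u+\sqrt{u^2+4\sigma(t)u}} .
$$

This is the Stieltjes transform of the semicircle law of variance $\sigma(t)^2$, at distance $u$ beyond its upper edge. A symmetric matrix $W$ on a subspace of $\mathbb R^n$ is called *$(t,\eta)$-regular* if $W\preceq(2\sigma(t)+\eta/2)I$ and

$$
\frac1n\,\mathrm{tr}\,\big[(2\sigma(t)+\eta+u)I-W\big]^{-1}\le S_t(u+\eta/2)\qquad\text{for all }u\in[0,1].
$$

By eigenvalue interlacing, the compression of a regular matrix to a subspace is regular.

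**Lemma 2.2** Let $\eta\in(0,1]$. Let $\overline W(t)$, $t\in[0,1]$, be a continuous process of $n\times n$ matrices with independent increments, such that $\overline W(t)$ has law $\mathrm{GOE}(\sigma(t)^2)$. Then, w.o.p., $\overline W(t)$ is $(t,\eta)$-regular for all $t$.

The proof is given in the Appendix.

## 3 The decrease available near computed points

Throughout this section, AS.1 holds and we consider a method with $k\le n/2$ evaluations. By conditioning on its random seed, we may assume that it is deterministic.

We orthonormalize its evaluation points in order, inserting a new direction by a fixed rule whenever a point lies in the current span. This gives vectors $e_1,\dots,e_k$ satisfying the hypotheses of Lemma 2.1 with $r=2$, and $\mathcal V\subseteq\mathcal V_k$. The covariance in that lemma is then $R_t(z^Tz')/n$, where

$$
R_t(s)=\xi(t+s)-\xi(t)-\xi'(t)s-\tfrac12\xi''(t)s^2 .
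$$

### 3.1 A bound on the regularized quadratic model

Fix a deterministic $a\in\mathbb R^k$ with $\|a\|\le1$, and set $v_i=\sum_{l\le i}a_le_l$ and $t_i=\|v_i\|^2$. Let $E_i$, $g_i$ and $W_i$ be the value, gradient and Hessian at $z=0$ of the function $z\mapsto H(v_i+z)$ on $\mathcal V_i^\perp$.

Because the method sees Hessians, $g_i$ may depend on $W_i$ in a complicated way. We control both through a single quantity. Given $\eta\in(0,1]$, let $\lambda(t)=2\sigma(t)+\eta$ and

$$
\Phi(t;E,g,W)=\sup_z\Big[E+g^Tz+\tfrac12z^TWz-\tfrac12\lambda(t)\|z\|^2\Big]. \tag{3.1}
$$

If $W$ is $(t,\eta)$-regular, this equals $E+\frac12g^T(\lambda(t)I-W)^{-1}g$.

**Lemma 3.1** With overwhelming probability, with constants independent of $k$ and $a$, the matrix $W_k$ is $(t_k,\eta)$-regular and

$$
\Phi(t_k;E_k,g_k,W_k)\le A(t_k)+\eta .
$$

**Proof.** For $z\in\mathcal V_{i+1}^\perp$, we have

$$
H(v_{i+1}+z)=T_{H,2}(v_i,a_{i+1}e_{i+1}+z)+Y(a_{i+1}e_{i+1}+z). \tag{3.2}
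$$

The first term is a quadratic in $z$ with $\mathcal G_i$-measurable coefficients $(E_i^+,g_i^+,W_i^+)$, and $W_i^+$ is a compression of $W_i$. Restricting the supremum in (3.1) to the vectors $a_{i+1}e_{i+1}+z$ gives

$$
\Phi(t_i;E_i^+,g_i^+,W_i^+)\le\Phi(t_i;E_i,g_i,W_i)+\big(\sigma(t_i)+\tfrac12\eta\big)(t_{i+1}-t_i). \tag{3.3}
$$

By Lemma 2.1 and (2.3), the second term of (3.2) adds conditionally independent Gaussian variables to the three coefficients. Their variance parameters are $R_{t_i}(s)$, $R'_{t_i}(s)$ and $R''_{t_i}(s)$, with $s=t_{i+1}-t_i$.

Using auxiliary independent Brownian bridges, we realize these variables as the endpoints of three independent continuous processes with independent increments. At time $t$, their variance parameters are the same expressions with $s=t-t_i$. We thus obtain a path $(E(t),g(t),W(t))$ on $[t_i,t_{i+1}]$, leading from $(E_i^+,g_i^+,W_i^+)$ to $(E_{i+1},g_{i+1},W_{i+1})$. Our filtration reveals this path progressively, and reveals the rest of $\mathcal G_{i+1}$ at its end.

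Note that $R_{t_i}''(t-t_i)=\sigma(t)^2-\sigma(t_i)^2$. Complete the increments of $W$ to $n\times n$ matrices with independent entries, and add them to $\nabla^2H(0)$. This shows that $W(t)$ is a compression of a process $\overline W(t)$ as in Lemma 2.2. It is therefore regular at all times, w.o.p.

Moreover, $\|g_i^+\|\le2L$ under (2.1). By Lévy's inequality and a union bound over the $k$ stages, the noise added to $g_i^+$ has norm at most $2\sqrt{\xi'(1)}$ throughout, w.o.p. We stop the path as soon as regularity or the bound $\|g(t)\|\le2L+2\sqrt{\xi'(1)}$ fails. With overwhelming probability, it is never stopped.

Let $K=(\lambda(t)I-W)^{-1}$ and $w=Kg$. We have $\lambda'=\xi'''/\sigma$ and

$$
dW\,K\,dW=\frac{\xi'''(t)}n\big(K+(\mathrm{tr}\,K)I\big)\,dt .
$$

Itô's formula on $(t_i,t_{i+1})$ therefore gives

$$
d\Phi=dM+\frac{\sigma(t)^2-\sigma(t_i)^2}2\,\frac{\mathrm{tr}\,K}n\,dt
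+\frac{\xi'''(t)}2\,w^T\Big(\frac{K+(\mathrm{tr}\,K)I}n-\frac I{\sigma(t)}\Big)w\,dt, \tag{3.4}
$$

where $dM=dE+w^Tdg+\frac12w^T(dW)w$.

Regularity yields $\|K\|\le2/\eta$ and $\frac1n\mathrm{tr}\,K\le S_t(\eta/2)\le1/(\sigma(t)+\eta/4)$. The last term of (3.4) is thus nonpositive for $n$ large, uniformly in $t$. We also have

$$
\sigma(t_i)+\frac{\sigma(t)^2-\sigma(t_i)^2}{2\sigma(t)}=\sigma(t)-\frac{(\sigma(t)-\sigma(t_i))^2}{2\sigma(t)}\le\sigma(t).
$$

Since $E_0=0$ and $g_0=0$, summing (3.3) and (3.4) over the stages of an unstopped path gives

$$
\Phi(t_k;E_k,g_k,W_k)\le A(t_k)+\tfrac12\eta+M .
$$

Before stopping, $\|w\|$ is bounded in terms of $\xi$ and $\eta$. The quadratic variation of the martingale $M$ grows at the rate

$$
\frac1n\Big[R_{t_i}'(t-t_i)+R_{t_i}''(t-t_i)\|w\|^2+\tfrac12\xi'''(t)\|w\|^4\Big],
$$

and the total time is $t_k\le1$. The total quadratic variation is therefore $O(1/n)$, independently of $k$ and $a$. The exponential martingale inequality gives $M\le\eta/2$ w.o.p. □

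### 3.2 The contribution of the higher derivatives

We next bound what global optimization can gain in the directions that the method has not explored. The proof uses the exponential form of Slepian's inequality, as in [19]. This is closely related to Guerra's one-step bound [12]. For $m>0$, define

$$
\Gamma(t,\delta,m)=\sigma(t)\delta+\frac m2R_t(\delta)+\frac1{2m}\int_0^{mR_t'(\delta)}S_t(u)\,du .
$$

**Lemma 3.2** Let $t=t_k$, $\delta\in(0,1]$ and $m>0$, with $mR'_t(\delta)\le1$. Condition on $\mathcal G_k$ and suppose that the conclusions of Lemma 3.1 hold. Then, with probability at least $1-e^{-m\eta n}$,

$$
X:=\max_{z\in\mathcal V_k^\perp,\ \|z\|^2=\delta}H(v_k+z)\le A(t)+\Gamma(t,\delta,m)+3\eta .
$$

**Proof.** We drop the index $k$ and write $\lambda=\lambda(t)$, $b=R_t'(\delta)$ and $\theta=\delta b-R_t(\delta)\ge0$. Let $h_0\in\mathbb R$ and $h\in\mathcal V_k^\perp$ be standard normal and independent of everything else.

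On the sphere $\|z\|^2=\delta$, the two processes

$$
Y(z)+\sqrt{\theta/n}\,h_0\qquad\text{and}\qquad\sqrt{b/n}\,h^Tz
$$

have the same variance. For $|s|\le\delta$ we have $\delta^l-s^l\le l\delta^{l-1}(\delta-s)$. Since $R_t$ has nonnegative coefficients, it follows that $R_t(s)+\theta\ge bs$. The first process therefore has the larger covariances.

Add $T_{H,2}(v,z)$ to both processes. Slepian's inequality gives

$$
e^{m^2n\theta/2}\,\mathbb E\,e^{mnX}\le\mathbb E\,e^{mnX'}, \tag{3.5}
$$

where, with $\tilde g=g+\sqrt{b/n}\,h$,

$$
X'=\max_{\|z\|^2=\delta}\big[E+\tilde g^Tz+\tfrac12z^TWz\big]
\le E+\tfrac12(\lambda+mb)\delta+\tfrac12\tilde g^T\big((\lambda+mb)I-W\big)^{-1}\tilde g .
$$

For scalars $\mu>0$ and $\gamma$, direct integration shows that

$$
\mathbb E\exp\Big(\frac{mn(\gamma+\sqrt{b/n}\,h_0)^2}{2(\mu+mb)}\Big)=\Big(\frac{\mu+mb}\mu\Big)^{1/2}\exp\Big(\frac{mn\gamma^2}{2\mu}\Big).
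$$

We apply this identity in an eigenbasis of $\lambda I-W$ and substitute in (3.5), obtaining

$$
\frac{\log\mathbb E\,e^{mnX}}{mn}\le\Phi(t;E,g,W)+\frac{\lambda\delta}2+\frac m2(b\delta-\theta)
+\frac1{2m}\int_0^{mb}\frac{\mathrm{tr}\,[(\lambda+u)I-W]^{-1}}n\,du .
$$

By the conclusions of Lemma 3.1, the right-hand side is at most $A(t)+\Gamma(t,\delta,m)+\frac32\eta$. Markov's inequality completes the proof. □

For a suitable $m$, the first four terms in the expansion of $\Gamma$ coincide with those of the increment of $A$. This cancellation is the source of order nine.

**Lemma 3.3** Let $m(t)=\xi'''(t)/(2\sigma(t)^3)$. Then, uniformly for $t\in[\frac12,1]$,

$$
\Gamma(t,\delta,m(t))=A(t+\delta)-A(t)+O(\delta^5)\qquad(\delta\downarrow0).
$$

**Proof.** Write $\sigma=\sigma(t)$ and $\xi''(t+s)=\sigma^2(1+\pi(s))$, where $\pi(s)=c_1s+c_2s^2+O(s^3)$. The coefficient $c_1=2\sigma m(t)$ is bounded away from zero. Let $\mu=c_1/2$ and

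$$
\beta=\frac{R_t'(\delta)}{\sigma^2}=\int_0^\delta\pi(s)\,ds=\frac{c_1\delta^2}2+\frac{c_2\delta^3}3+O(\delta^4).
$$

We have

$$
\sigma S_t(\sigma u)=1+\tfrac12u-\sqrt{u+\tfrac14u^2}=1-u^{1/2}+\tfrac12u+O(u^{3/2}).
$$

Integrating over $[0,\mu\beta]$ gives

$$
\frac\Gamma\sigma=\delta+\frac\beta2+\frac{\mu R_t(\delta)}{2\sigma^2}-\frac{\mu^{1/2}\beta^{3/2}}3+\frac{\mu\beta^2}8+O(\delta^5).
$$

Up to $O(\delta^5)$, the last three displayed terms are

$$
\frac{c_1^2\delta^3}{24}+\frac{c_1c_2\delta^4}{48},\qquad-\frac{c_1^2\delta^3}{12}-\frac{c_1c_2\delta^4}{12},\qquad\frac{c_1^3\delta^4}{64}.
$$

Hence

$$
\frac\Gamma\sigma=\delta+\frac\beta2-\frac{c_1^2\delta^3}{24}+\Big(\frac{c_1^3}{64}-\frac{c_1c_2}{16}\Big)\delta^4+O(\delta^5). \tag{3.6}
$$

On the other hand,

$$
\frac{A(t+\delta)-A(t)}\sigma=\int_0^\delta\Big(1+\frac\pi2-\frac{\pi^2}8+\frac{\pi^3}{16}\Big)ds+O(\delta^5).
$$

Up to $O(\delta^5)$, we have $\int_0^\delta\pi^2=\frac13c_1^2\delta^3+\frac12c_1c_2\delta^4$ and $\int_0^\delta\pi^3=\frac14c_1^3\delta^4$. Substituting these gives the right-hand side of (3.6). □

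### 3.3 A tenth-power bound

We can now state our central estimate. For $y\in\mathcal V$, it is an analogue, for counted evaluations, of the threshold bound of [13]. What matters for criticality is how slowly the bound deteriorates as $y$ leaves $\mathcal V$.

**Theorem 3.4** Suppose that AS.1 holds. There is a constant $\kappa_U$, and for every $\eta>0$ there is an $\alpha>0$, such that every method with at most $\alpha n$ evaluations satisfies, w.o.p.,

$$
f(y)\ge-A(1)-\kappa_U\,\mathrm{dist}(y,\mathcal V)^{10}-\eta\qquad\text{for all }y\in\mathcal F .
$$

**Proof.** We may assume that $\eta\le1$. By Lemma 3.3, we can choose $\kappa$ and $\rho_0\in(0,1]$, depending only on $\xi$, such that $A(\frac12)+L\rho_0\le A(1)$ and

$$
m(t)R_t'(\delta)\le1,\qquad\Gamma(t,\delta,m(t))\le A(t+\delta)-A(t)+\kappa\delta^5
$$

for $t\in[\frac12,1]$ and $0<\delta\le\rho_0^2$. Let $\mathcal N$ be an $\eta$-net, with at most $(3/\eta)^{k+1}$ elements, of

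$$
\{(a,\rho)\in\mathbb R^{k+1}:\ \|a\|^2+\rho^2\le1,\ 0\le\rho\le\rho_0\}.
$$

We claim that, for each $(a,\rho)\in\mathcal N$, w.o.p.,

$$
H\Big(\sum_la_le_l+z\Big)\le A(1)+\kappa\rho^{10}+3\eta\qquad\text{for all }z\in\mathcal V_k^\perp\text{ with }\|z\|=\rho . \tag{3.7}
$$

If $\|a\|^2\ge\frac12$ and $\rho>0$, this follows from Lemmas 3.1 and 3.2 with $\delta=\rho^2$. Otherwise, (2.1), Lemma 3.1 and the inequality $E_k\le\Phi$ bound the left-hand side by $A(\|a\|^2)+\eta+L\rho\le A(1)+\eta$.

Since $m(t)$ is bounded away from zero, (3.7) fails with probability at most $e^{-cn}$, where $c$ is independent of $a$, $\rho$ and $k$. Choose $\alpha\le\frac12$ with $\alpha\log(3/\eta)\le c/2$. Then, w.o.p., (3.7) holds on all of $\mathcal N$.

Every $y\in\mathcal F$ with $\mathrm{dist}(y,\mathcal V_k)\le\rho_0$ is within distance $\eta$ of a point in (3.7) with $|\rho-\mathrm{dist}(y,\mathcal V_k)|\le\eta$. Therefore

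$$
H(y)\le A(1)+\kappa\,\mathrm{dist}(y,\mathcal V_k)^{10}+(3+L+10\kappa)\eta .
$$

The remaining $y\in\mathcal F$ satisfy $H(y)\le L\le L\rho_0^{-10}\mathrm{dist}(y,\mathcal V_k)^{10}$. Since $\mathcal V\subseteq\mathcal V_k$, rescaling $\eta$ proves the theorem. □

**Corollary 3.5** Suppose that AS.1 holds. Let $q\le9$, $\Delta\in(0,1]$ and $\kappa_C=2+\kappa_U+L$. There is an $\alpha>0$ such that the following holds w.o.p. for every method with at most $\alpha n$ evaluations. Each $x\in\mathcal V\cap\mathcal F$ with $f(x)\le-A(1)+\Delta^{q+1}$ satisfies

$$
\psi^\Delta(x)\le(2+\kappa_U)\Delta^{q+1}
$$

and is $(\kappa_C\Delta,\Delta)$-critical of order $q$.

**Proof.** Theorem 3.4 with $\eta=\Delta^{q+1}$ gives $\psi^\Delta(x)\le2\Delta^{q+1}+\kappa_U\Delta^{10}$, and $q+1\le10$. Then (2.2) gives $\phi_{f,j}^\Delta(x)\le\kappa_C\Delta^{j+1}$ for $j\le q$. □

## 4 A gradient algorithm for orders up to nine

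By Corollary 3.5, it suffices to approach the threshold value. We use a simple variant of the orthogonal-increment algorithms of [11, 20]. That such algorithms approach this value is known, and we include a proof to obtain an explicit evaluation count.

> **Algorithm 4.1: Orthogonal gradient steps**
>
> **Step 0: Initialization.** An integer $k\ge2$ and a fixed unit vector $e_1$ are given. Set $x_1=k^{-1/2}e_1$ and $i=1$.
>
> **Step 1: Direction.** Evaluate $\nabla f(x_i)$. Let $g_i$ be the projection of $-\nabla f(x_i)$ on $\mathrm{span}\{e_1,\dots,e_i\}^\perp$, and set $e_{i+1}=g_i/\|g_i\|$.
>
> **Step 2: New iterate.** Set $x_{i+1}=x_i+k^{-1/2}e_{i+1}$.
>
> **Step 3: Termination.** If $i+1=k$, return $x_k$. Otherwise increase $i$ by one and go to Step 1.

Since $\|x_i\|^2=i/k$, all iterates are feasible and $\|x_k\|=1$. The next proof also shows that $g_i\ne0$ almost surely when $n>k$.

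### 4.1 Evaluation complexity

**Lemma 4.1** Suppose that AS.1 holds and that $k$ is fixed. Then, w.o.p., $f(x_k)\le-A(1)+2\sigma(1)/k$.

**Proof.** Set $x_0=0$, $g_0=0$ and $t_i=i/k$, and apply Lemma 2.1 with $r=1$. For $z\in\mathcal V_{i+1}^\perp$,

$$
T_{H,1}(x_i,k^{-1/2}e_{i+1}+z)=H(x_i)+k^{-1/2}\|g_i\|,
$$

which does not depend on $z$. By (2.3), given $\mathcal G_i$, the value $H(x_{i+1})$ differs from this quantity by a centred normal variable of variance at most $\xi(1)/n$. Likewise, $g_{i+1}$ is a centred normal vector of $\mathcal V_{i+1}^\perp$ with covariance $(\xi'(t_{i+1})-\xi'(t_i))I/n$.

Hence, w.o.p., $H(x_k)$ is within $\sigma(1)/k$ of

$$
\sum_{i=1}^{k-1}\Big(\frac1k\int_{t_{i-1}}^{t_i}\sigma(s)^2ds\Big)^{1/2}.
$$

By the Cauchy–Schwarz inequality, this sum is at least $A(1-1/k)\ge A(1)-\sigma(1)/k$. □

**Theorem 4.2** Suppose that AS.1 holds, and fix $q\in\{1,\dots,9\}$ and $\epsilon\in(0,1]$. Let

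$$
\Delta=\epsilon/\kappa_C\qquad\text{and}\qquad k=1+\big\lceil2\sigma(1)\Delta^{-(q+1)}\big\rceil=O(\epsilon^{-(q+1)}).
$$

Then Algorithm 4.1 uses $k-1$ gradient evaluations and $O(k^2n)$ further operations. With overwhelming probability, its output is $(\epsilon,\Delta)$-critical of order $q$ and satisfies $f(x_k)\le-A(1)+\Delta^{q+1}$.

**Proof.** Lemma 4.1 gives the bound on $f(x_k)$. For $n$ large we have $k\le\alpha n$, so Corollary 3.5 applies. □

The radius is proportional to $\epsilon$, like the radius guaranteed in [5]. For fixed $\epsilon$, the total work is linear in the number of coefficients of $f$.

## 5 Sharpness

We now show that, for random forms, a decrease of order $\Delta^{10}$ really is left behind. We need two published facts.

**Proposition 5.1** Let $\nu(s)=\sum_{l=2}^p\nu_ls^l$, with $\nu_l\ge0$ and $\nu_p>0$. Let $Y$ be a centred Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $\nu(z^Tz')/N$. Define

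$$
\mathcal Q(\nu)=\inf_\zeta\ \frac12\int_0^1\Big(\nu''(s)\zeta(s)+\frac1{\zeta(s)}\Big)ds,
$$

where $\zeta$ ranges over the positive, continuous, nonincreasing and concave functions on $[0,1]$. As $N\to\infty$:

(i) $\max Y$ converges to $\mathcal Q(\nu)$ in probability [9, Theorem 1];

(ii) for each fixed $J$, with probability tending to one, there are $J$ unit vectors at which $Y\ge\mathcal Q(\nu)-1/J$ and whose pairwise inner products have modulus at most $1/J$ [14, Corollary 1.7 and Remark 1.8].

An argument of Subag [21], also used in [14], turns (ii) into a tail bound. Let $Z\le\max Y$ be the largest average of $Y$ over $J$ unit vectors with such inner products. Each average has variance at most $2\nu(1)/(JN)$, and the median of $Z$ is eventually at least $\mathcal Q(\nu)-1/J$. Taking $J$ large, Gaussian concentration shows that, for all $\eta,C>0$,

$$
\mathbb P\big[\max Y\le\mathcal Q(\nu)-\eta\big]\le e^{-CN}\qquad\text{for }N\text{ large}. \tag{5.1}
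$$

**Lemma 5.2** Suppose that AS.2 holds. There is a $\kappa_L>0$ such that, for every $\eta>0$, the following holds w.o.p. For all unit vectors $e$ and all $t,\delta\ge0$ with $t+\delta\le1$,

$$
\max_{z\perp e,\ \|z\|=1}H(\sqrt t\,e+\sqrt\delta\,z)-H(\sqrt t\,e)\ge A(t+\delta)-A(t)-\eta . \tag{5.2}
$$

If moreover $t=1-\delta\ge\frac12$, the right-hand side may be increased by $\kappa_L\delta^5$.

**Proof.** First fix $e$, $t$ and $\delta>0$. Apply Lemma 2.1 with $r=1$ and $e_1=e$, and restrict $z$ to a subspace of dimension $N=n-2$ orthogonal to $e$ and to $\nabla H(\sqrt t\,e)$. Given $\mathcal G_1$, the increment of $H$ in (5.2) is then a centred Gaussian process with covariance $\nu(z^Tz')/n$, where

$$
\nu(s)=\xi(t+\delta s)-\xi(t)-\xi'(t)\delta s .
$$

Since $N/n\to1$, the bound (5.1) applies to its maximum. Rescaling the variable and the function $\zeta$ gives

$$
\mathcal Q(\nu)=A(t+\delta)-A(t)+\inf_\zeta\int_t^{t+\delta}\frac{\sigma^2D^2}{2\zeta}\,ds,\qquad D=\frac1\sigma-\zeta, \tag{5.3}
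$$

where $\zeta$ now ranges over the same class of functions on $[t,t+\delta]$. The infimum is nonnegative.

Now let $t=1-\delta\ge\frac12$. The function $1/\sigma(s)$ is a positive multiple of $s^{1-p/2}$, so its second derivative is at least some $\kappa>0$ on $[\frac12,1]$. Since $\zeta$ is concave, every $s$ in the middle third of $[t,1]$ satisfies

$$
D(s-\delta/3)-2D(s)+D(s+\delta/3)\ge\kappa\delta^2/9 .
$$

Thus $|D|\ge\kappa\delta^2/36$ at one of these three points, and hence on a set of measure at least $\delta/3$. The integrand in (5.3) is at least $\frac12\sigma^2D^2/(\sigma^{-1}+|D|)$, which increases with $|D|$. The infimum is therefore at least $\kappa_L\delta^5$ for some $\kappa_L>0$.

It remains to make these bounds uniform. Any unit vector $e$ can be mapped to another one $e'$ by a rotation that moves unit vectors by at most $\|e-e'\|$. Under (2.1), the left-hand side of (5.2) is thus Lipschitz in $(e,\sqrt t,\sqrt\delta)$, with a constant independent of $n$. Both right-hand sides are continuous. It therefore suffices to treat a fixed finite set of pairs $(t,\delta)$ and $e^{O(n)}$ vectors $e$, which (5.1) allows. □

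**Lemma 5.3** Suppose that AS.2 and the conclusions of Lemma 5.2 hold. Let $x\in\mathcal F$, $\rho\in(0,1]$, $t=\|x\|^2$ and $\delta=\rho^2/2$.

(a) If $t\le1-\delta$, then $\psi^\rho(x)\ge A(t+\delta)-A(t)-\eta$.

(b) If $t>1-\delta$, then

$$
\psi^\rho(x)\ge\vartheta\big(A(1)-\max[H(x),0]\big)+\kappa_L\delta^5-\eta,
$$

where $\vartheta=1-(1-\delta)^{p/2}\in[\delta,p\delta/2]$.

**Proof.** Write $x=\sqrt t\,e$ with $\|e\|=1$. Part (a) is immediate from (5.2).

For (b), let $v=\sqrt{1-\delta}\,e$, so that $\|x-v\|\le\delta$. By homogeneity, $H(v)$ equals $H(x)$ times a factor in $[1-\vartheta,1]$. Hence $H(v)\ge H(x)-\vartheta\max[H(x),0]$.

The points $v+\sqrt\delta\,z$ of Lemma 5.2 are feasible, and their squared distance to $x$ is at most $\delta^2+\delta\le\rho^2$. The result follows from that lemma and the identity $A(1)-A(1-\delta)=\vartheta A(1)$. □

If $p>10$, the first ten derivatives of the form $f$ vanish at the origin, and this trivial solution must be excluded. We therefore set $\mathcal F_*=\mathcal F$ if $p\le10$, and $\mathcal F_*=\{x\in\mathcal F:\|x\|\ge\frac12\}$ otherwise.

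**Theorem 5.4** Suppose that AS.2 holds. There is an $\epsilon_*>0$, depending only on $p$, with the following properties for every fixed $\Delta_{\min}\in(0,1]$.

(i) With overwhelming probability, for all $x\in\mathcal F_*$ and $\Delta\in[\Delta_{\min},1]$,

$$
\phi_{f,10}^\Delta(x)\le\epsilon_*\Delta^{10}\qquad\text{implies}\qquad f(x)\le-A(1)-\epsilon_*\Delta^8 .
$$

(ii) There is an $\alpha>0$ such that every method with at most $\alpha n$ evaluations of $f$, $\nabla f$ and $\nabla^2f$ satisfies, w.o.p.,

$$
\phi_{f,10}^\Delta(x)>\epsilon_*\Delta^{10}\qquad\text{for all }x\in\mathcal V\cap\mathcal F_*\text{ and }\Delta\in[\Delta_{\min},1].
$$

In particular, for such radii, the method finds no $(\epsilon,\Delta)$-critical point of order $q\ge10$ in $\mathcal F_*$ with $\epsilon\le\epsilon_*$.

**Proof.** Define

$$
\kappa_0=2^{-7}\min\big[1,\kappa_L,A(1),\sigma(\tfrac14)\big],\qquad\omega=\kappa_0/L,\qquad\epsilon_*=\kappa_0\omega^{10}/p .
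$$

We apply Lemma 5.3 with $\rho=\omega\Delta$ and $\eta=\kappa_0(\omega\Delta_{\min})^{10}\le\kappa_0\rho^{10}$. If $\phi_{f,10}^\Delta(x)\le\epsilon_*\Delta^{10}$, then (2.2) and monotonicity in the radius give

$$
\psi^\rho(x)+\eta\le\epsilon_*\Delta^{10}+L\rho^{11}+\eta\le3\kappa_0\rho^{10}. \tag{5.4}
$$

Consider case (a). If $p\le10$, then $A(t+\delta)-A(t)\ge A(\delta)\ge A(1)\delta^5$. If $t\ge\frac14$, then $A(t+\delta)-A(t)\ge\sigma(\frac14)\delta$. Both bounds are at least $4\kappa_0\rho^{10}$, which contradicts (5.4).

Hence case (b) holds. Since $\kappa_L\delta^5\ge4\kappa_0\rho^{10}$, we obtain from (5.4) that

$$
\vartheta\big(\max[H(x),0]-A(1)\big)\ge\kappa_0\rho^{10}.
$$

As $\vartheta\le p\rho^2/4$, it follows that $H(x)\ge A(1)+4\kappa_0\rho^8/p\ge A(1)+\epsilon_*\Delta^8$. This proves (i).

Part (ii) follows from (i) and Theorem 3.4, applied with $\eta=\frac12\epsilon_*\Delta_{\min}^8$. □

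Under AS.2, combining Corollary 3.5 for $q=9$ with (2.2) and Theorem 5.4 gives a two-sided law. For fixed $\Delta$ and any method with $o(n)$ evaluations, w.o.p. every $x\in\mathcal V\cap\mathcal F_*$ with $f(x)\le-A(1)+\Delta^{10}$ satisfies

$$
\epsilon_*\Delta^{10}<\phi_{f,10}^\Delta(x)\le\kappa_C\Delta^{10}.
$$

The points that such methods miss do exist. A global minimizer of the form has unit norm and, by (2.2), is $(\epsilon,\epsilon/L)$-critical of every order. For $p=3$, the Hessians at the $n$ coordinate vectors determine $f$. For random cubic forms, small fixed $\epsilon$ and $\Delta=\epsilon/\kappa_C$, the evaluation complexity is thus $O(1)$ at order nine and $\Theta(n)$ at order ten.

Part (i) also applies to algorithms that read all coefficients of $f$. Consider a map from $G_p$, with the Frobenius norm, to $\mathcal F$, whose Lipschitz constant is $O(n^{-1/2})$. By [13, Theorem 1], for each $\eta>0$ its output satisfies $f(x)>-A(1)-\eta$ w.o.p. Such maps therefore fail at order ten as well.

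We finally show that reaching order nine on random forms needs no special algorithm.

**Theorem 5.5** Suppose that AS.2 holds. For every $\epsilon\in(0,1]$ there is an $\epsilon_2>0$, and for every $\Delta_{\min}\in(0,1]$ there is then an $\alpha>0$, such that the following holds w.o.p. for every method with at most $\alpha n$ evaluations.

If $x\in\mathcal V\cap\mathcal F$ has $\|x\|\ge\frac12$ and is $(\epsilon_2,\Delta)$-critical of order two for some $\Delta\in[\Delta_{\min},1]$, then $x$ is $(\epsilon,\epsilon/\kappa_C)$-critical of order nine.

**Proof.** Let $\epsilon_2=\tau^3$, where $\tau\in(0,1]$ satisfies

$$
2(2+L)\tau<\min\big[\sigma(\tfrac14),\,A(1),\,(\epsilon/\kappa_C)^{10}\big].
$$

Set $\rho=\min[\Delta,\tau]$ and $\eta=\tau\min[\Delta_{\min},\tau]^2$. Then $\phi_{f,2}^\rho(x)\le\tau^3\Delta^2\le\tau\rho^2$. With $\delta=\rho^2/2$, (2.2) gives

$$
\psi^\rho(x)+\eta\le2(2+L)\tau\delta .
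$$

This excludes case (a) of Lemma 5.3, in which $A(t+\delta)-A(t)\ge\sigma(\frac14)\delta$. Case (b) and $\vartheta\ge\delta$ then give

$$
\max[H(x),0]\ge A(1)-2(2+L)\tau>0 .
$$

Thus $f(x)\le-A(1)+(\epsilon/\kappa_C)^{10}$, and Corollary 3.5 applies. □

## 6 Discussion

In the worst case, the boundary between tractable and intractable orders lies between three and four [1]. For Gaussian random forms on the ball, and for methods based on gradients and Hessians, we have located it between nine and ten. Up to order nine, the global optimization in the algorithm of [5] is unnecessary on these problems. At order ten its high derivatives are of real use, since it needs a number of evaluations independent of $n$, whereas gradients and Hessians need $\Omega(n)$.

Formula (5.3) explains the exponent. On a ball of squared radius $\delta$, the advantage of global search over small orthogonal steps is a weighted squared distance between $1/\sigma$ and the concave functions on an interval of length $\delta$. An affine approximation has error $O(\delta^2)$, so this advantage is $O(\delta^4\cdot\delta)=O(\Delta^{10})$.

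The results have several limitations. They concern radii that do not shrink with $n$, and the proofs give no practical estimate of how large $n$ must be. Theorem 4.2 guarantees criticality with high probability but does not certify it for a given instance. Our lower bounds cover counted evaluations and Lipschitz algorithms, not all polynomial-time algorithms.

Finally, order nine is attainable for every polynomial satisfying AS.1, but the obstruction at order ten is proved only for forms. Some restriction is necessary. If $1/\sigma$ is finite and concave on $[0,1]$, Proposition 5.1 shows that $-A(1)$ is the limiting global minimum, and Algorithm 4.1 then attains every order (compare [20]). Whether the obstruction persists whenever $(1/\sigma)''(1)>0$ remains open.

## Appendix: Proof of Lemma 2.2

Fix $t$ first. We use the semicircle law, the convergence of the largest eigenvalue and Gaussian concentration [2, Chapter 2]. They show that, w.o.p., $\overline W(t)\preceq(2\sigma(t)+\eta/4)I$ and

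$$
\frac1n\,\mathrm{tr}\,\big[(2\sigma(t)+\eta+u)I-\overline W(t)\big]^{-1}
$$

is within any prescribed distance of $S_t(u+\eta)$. This is uniform in $u\in[0,1]$, because both quantities are Lipschitz in $u$ with constants depending only on $\eta$.

The difference $S_t(u+\eta/2)-S_t(u+\eta)$ is continuous and positive on $[0,1]^2$. Both conditions defining regularity therefore hold with a margin independent of $t$, $u$ and $n$.

On a time interval over which $\sigma^2$ increases by at most $\tau$, Lévy's inequality shows that $\overline W$ moves by at most $3\sqrt\tau$ in norm, w.o.p. For $\tau$ small, the resolvent identity shows that the margins absorb this movement. It thus suffices to apply the fixed-time statement on a finite grid independent of $n$. □

Following a resolvent along a matrix Brownian motion with a moving spectral parameter, as in Lemma 3.1, is a standard device of random matrix theory; see, for example, [18].
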